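# Minimum action of finite-time dynamical phase transitions in anharmonic relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rare a fluctuation must be to produce a finite-time dynamical phase transition that the harmonic theory of relaxation does not predict. We consider overdamped Langevin dynamics with weak, isotropic, additive noise in any dimension. We prescribe bounds on the stiffness and the third derivative of the post-quench potential, and a lower bound on the curvature of the initial potential. Every optimal fluctuation that ends at a kink of the rate function then accumulates an action of at least $A^*$ after the quench, where $A^*$ is the value of a scalar control problem. Static potentials in three or more dimensions approach this bound arbitrarily closely, so it cannot be improved. For quenches from a barrier into convex traps of bounded stiffness, we obtain $A^*$ explicitly. It is positive exactly before the harmonic critical time, vanishes quadratically there, and diverges as the inverse cube of the duration at short times. The extremal problem passes through the hyperbolic, parabolic, and elliptic control classes of Meibohm *et al.* We also find $A^*$ for quenches from a uniformly convex potential into convex traps of unrestricted stiffness, and a gap at all times when both potentials are uniformly convex. Whenever $A^*>0$, recording the competing fluctuations in unbiased trajectories takes exponentially many samples, however the initial positions are chosen or reweighted.

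## I. Introduction

After a sudden change of its potential, a Brownian particle relaxes along a smooth typical path. Its rare fluctuations can behave less regularly. In the weak-noise limit, each final position is reached along an optimal fluctuation [1]. Where two such fluctuations compete, the rate function has a kink. The formation of a kink at a finite time is known as a finite-time dynamical phase transition (FTDPT) [2], and in mathematics as a dynamical Gibbs–non-Gibbs transition [3,4].

For free diffusion, these transitions are completely characterized [3]. For nonlinear dynamics in one dimension, Kraaij, Redig, and van Zuijlen [4] gave conditions that exclude kinks at short times. They also showed how kinks arise from stationary points and from rotating regions of the Hamiltonian flow. A speed limit for FTDPTs has been derived for Ising systems [5], and related singularities have long been known in non-equilibrium steady states and escape problems [6,7].

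Recently, Meibohm, Monter, Bechinger, and Loos [8,9] connected FTDPTs to optimal control. They sorted one-dimensional linear-quadratic control problems into a hyperbolic, a parabolic, and an elliptic class, and mapped the first two onto harmonic and free relaxation. For a quench from a double well with barrier curvature $\kappa_0<0$ into a harmonic trap of stiffness $\kappa$, the kink forms at

$$
t_c=\frac{\tau}{2}\log\left(1+\Gamma^{-1}\right),\qquad \tau=\frac{\gamma}{\kappa},\qquad \Gamma=\frac{|\kappa_0|}{\kappa},
\tag{1}
$$

where $\gamma$ is the friction coefficient. There is no kink before $t_c$, and none at any time if the initial potential is convex. They measured the transition by reweighting the initial positions of recorded trajectories.

In this paper, we determine exactly how far these two exclusions extend to anharmonic traps. The relevant quantity is the *dynamic action* of a fluctuation, the part of its action that accumulates after the quench. We show that the exclusions hold up to a threshold $A^*$ and can fail arbitrarily close above it. For convex traps with stiffness at most $\kappa$ and third derivative at most $M$, the threshold at time $t_f<t_c$ is

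$$
A^*=\frac{\kappa^3}{4M^2}\,\frac{t_f}{\tau}\,\wp^2,\qquad
\sqrt{1-\wp}\,\coth\!\left(\sqrt{1-\wp}\;\frac{t_f}{\tau}\right)=1+2\Gamma ,
\tag{2}
$$

where $\wp$ is the smallest positive root. This is a lower bound in every dimension $d$, and it is optimal for every $d\geq3$. The number $\wp$ turns out to be the parameter of a model cost that Ref. [8] uses to illustrate all three control classes.

The starting point of our lower bound is a known idea. Polyak [10] showed that reachable sets are convex when the control energy is small. Ahmad Ali, Deckelnick, and Hinze [11] proved that a stationary point of a semilinear control problem is globally optimal when its adjoint state is small, and we expand the cost in the same way. These works give sufficient conditions. Reißig [12] obtained a sharp result for a different question, the convexity of the image of a ball under an uncontrolled flow. To our knowledge, the optimal threshold for kinks was not known. We obtain it by tracking how fast the adjoint state can grow, and by constructing potentials that saturate every estimate simultaneously.

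Section II introduces the model. Section III derives the lower bound, and Sec. IV shows that it is optimal. Section V evaluates the threshold, and Sec. VI derives the resulting sampling cost. We discuss limitations in Sec. VII and conclude in Sec. VIII. Three supporting proofs are given in the appendices.

## II. Model

### A. Equation of motion

We set $\gamma=1$; the friction is restored by $t\to t/\gamma$. For $0\le t\le t_f$, the position $x(t)\in\mathbb R^d$ obeys

$$
\dot x=-f(x,t)+\sqrt{2k_BT}\,\xi(t),
\tag{3}
$$

with standard Gaussian white noise $\xi$. The initial position has the Boltzmann distribution of a $C^2$ potential $V_{\rm eq}$ that has minimum zero and grows at least linearly.

For a potential quench, $f=\nabla V_{\rm q}(x)$. Our lower bounds also allow time-dependent and non-conservative forces, provided that $f$ and its spatial Jacobian $Df$ are continuous.

*Admissible systems.* We fix $-\infty<\kappa_-<\kappa_+\le\infty$, $0<M<\infty$, and $\kappa_0\in\mathbb R$. A system is admissible if, for all $x,y,v,t$,

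$$
\begin{gathered}
\kappa_-|v|^2\le v\cdot Df(x,t)\,v\le\kappa_+|v|^2,\\
\|Df(x,t)-Df(y,t)\|\le M|x-y|,\qquad \nabla^2V_{\rm eq}\ge\kappa_0 ,
\end{gathered}
\tag{4}
$$

where $\|\cdot\|$ is the operator norm. Thus $\kappa_\pm$ bound the stiffness of the trap, and $M$ bounds its anharmonicity. From now on we suppress the time argument of $f$. Integrals run over $[0,t_f]$ unless stated otherwise.

### B. Rate function and dynamic action

The weak-noise rate function of the final position is [1]

$$
\mathscr V^*_{t_f}(x_f)=\min_{x(t_f)=x_f}S[x],\qquad S[x]=V_{\rm eq}(x(0))+A[x],
\tag{5}
$$

where the minimum runs over $H^1$ paths. The dynamic action is

$$
A[x]=\int|p|^2\,dt,\qquad p=\tfrac12\left[\dot x+f(x)\right].
\tag{6}
$$

The minimizers are the optimal fluctuations. They solve the Hamilton equations

$$
\dot x=2p-f(x),\qquad \dot p=Df(x)^{\sf T}p,\qquad p(0)=\nabla V_{\rm eq}(x(0)).
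\tag{7}
$$

We call any solution of Eqs. (7) a *stationary path*.

*Kinks.* A kink is a point at which $\mathscr V^*_{t_f}$ is not differentiable. A point is a kink if and only if at least two optimal fluctuations end there. This is standard [4,13], and Appendix A gives a short proof for our setting.

## III. Reduction to a Scalar Control Problem

### A. Comparison of two paths

Let $x$ be a stationary path with momentum $p$, and let $y=x+\eta$ be any other path. We introduce the remainders

$$
\begin{aligned}
R&=f(y)-f(x)-Df(x)\eta,\\
B&=V_{\rm eq}(y(0))-V_{\rm eq}(x(0))-p(0)\cdot\eta(0).
\end{aligned}
$$

By Eqs. (4), $|R|\le M|\eta|^2/2$ and $B\ge\kappa_0|\eta(0)|^2/2$.

The momentum of $y$ is $p+\frac12[\dot\eta+Df(x)\eta+R]$. Equations (7) give $p\cdot[\dot\eta+Df(x)\eta]=\frac{d}{dt}(p\cdot\eta)$. Expanding the square in Eq. (6), we therefore obtain the exact identity

$$
S[y]-S[x]=p(t_f)\cdot\eta(t_f)+B+\frac14\int|\dot\eta+f(y)-f(x)|^2dt+\int p\cdot R\,dt .
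\tag{8}
$$

*Separation of the paths.* Set $r=|\eta|$ and $k=\eta\cdot[f(y)-f(x)]/r^2$. The function $k$ is bounded and takes values in $[\kappa_-,\kappa_+]$. Projection onto the direction of $\eta$ gives

$$
|\dot\eta+f(y)-f(x)|\ge|\dot r+kr| .
$$

On the set where $r=0$, we have $\dot r=0$ almost everywhere, and we assign $k$ any fixed value in the allowed range.

*Size of the momentum.* Set $a=|p|$. By Eqs. (7), either $a\equiv0$, or $a>0$ throughout and $\dot a/a=p\cdot Df\,p/a^2$ lies in $[\kappa_-,\kappa_+]$.

If the two paths share their endpoint, Eq. (8) now yields

$$
2\left(S[y]-S[x]\right)\ge Q[r,k]-M\int a\,r^2dt ,
\tag{9}
$$

where

$$
Q[r,k]=\kappa_0\,r(0)^2+\frac12\int(\dot r+kr)^2dt .
\tag{10}
$$

We have not assumed that the paths are close. Equation (9) thus covers the competition of distant paths as well as continuous bifurcations.

### B. Lower bound

Consider all triples $(a,k,r)$ of real functions with the following properties:

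- $k$ is bounded and measurable, with values in $[\kappa_-,\kappa_+]$.
- $a(t)=a(0)\exp\int_0^t\ell\,ds$, where $a(0)\ge0$ and $\ell$ satisfies the same conditions as $k$.
- $r\in H^1$, $r\not\equiv0$, and $r(t_f)=0$.

We call a triple *critical* if $Q[r,k]\le M\int ar^2dt$, and define

$$
A^*=\inf\left\{\int a^2dt\;:\;(a,k,r)\ \text{critical}\right\}.
\tag{11}
$$

This number is finite and depends only on $t_f$, $\kappa_\pm$, $\kappa_0$, and $M$.

Suppose that a stationary path has $A=\int a^2dt<A^*$. Then $(sa,k,r)$ is not critical for any $s\ge0$ with $s^2A<A^*$. Hence $Q>0$ and $M\int ar^2dt\le\sqrt{A/A^*}\,Q$. For every $y\neq x$ with the same endpoint, Eq. (9) gives

$$
S[y]-S[x]\ge\frac12\left(1-\sqrt{A/A^*}\right)Q[r,k]>0 .
\tag{12}
$$

Since $V_{\rm eq}\geq0$, we have proved the following statement.

**Result 1.** *In every admissible system, in any dimension, a stationary path with $A[x]<A^*$ is the unique optimal fluctuation for its endpoint. At a kink $x_f$, every optimal fluctuation satisfies*

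$$
\mathscr V^*_{t_f}(x_f)\ge A[x]\ge A^* .
\tag{13}
$$

## IV. Potentials That Saturate the Bound

Equation (11) lets the momentum and the separation experience two independent, time-dependent stiffnesses, $\ell$ and $k$. It also lets the anharmonicity act at full strength at all times. A static potential can realize all of this at once.

**Result 2.** *For every choice of $t_f$, $\kappa_\pm$, $\kappa_0$, and $M$, every $d\ge3$, and every $\varepsilon>0$, there are smooth, time-independent, admissible potentials $V_{\rm eq}$ and $V_{\rm q}$ whose rate function has a kink $x_f$ with $\mathscr V^*_{t_f}(x_f)<A^*+\varepsilon$.*

We first build a driven system in the plane, with the momentum along one axis and the separation along the other. The kink arises from a transverse instability of a symmetric path, as in Ref. [7]. We then replace time by a third coordinate.

### A. Driven system in the plane

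*Choice of the triple.* Take a critical triple with $\int a^2dt<A^*+\varepsilon/2$. A slight increase of $a(0)$ makes $a$ positive and the criticality inequality strict. Both strict inequalities persist under bounded, almost-everywhere approximation of $k$ and $\ell$. We may thus assume that $k$ and $\ell$ are smooth and that, for some $0<m<M$,

$$
Q[r,k]<m\int ar^2dt .
\tag{14}
$$

We may also assume that $a$, $k$, and $\ell$ extend smoothly to all $t\in\mathbb R$, are constant for large positive and for large negative $t$, and that $k$ and $\ell$ stay in a compact interval $I\subset(\kappa_-,\kappa_+)$. Fix $\bar\kappa\in I$.

*Cutoff and ripple.* Write $x=(x_\parallel,x_\perp)$ and $\rho=|x|$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $0<\delta<1$, set $\chi(\rho)=\chi_0(\delta\log\rho)$. Its spatial derivatives of order $j=1,2,3$ vanish for $\rho<1$ and are bounded by $C\delta\rho^{-j}$. In this subsection, $C$ denotes constants independent of $\delta$.

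We define the ripple

$$
\psi(x)=\frac m6\left(x_\parallel^3-3x_\parallel x_\perp^2\right)\chi(\rho/b),\qquad b=\delta e^{-1/\delta}.
\tag{15}
$$

It is supported in $\rho\le\delta$. If vectors are viewed as complex numbers, the third derivative of the cubic is the trilinear form $m\,\mathrm{Re}(v_1v_2v_3)$, which has norm $m$. The product rule gives $\|D^3\psi\|\le m+C\delta$ and $\|D^2\psi\|\le C\delta$.

*Potentials.* The driven potential is

$$
U(x,t)=\frac{\bar\kappa}2\rho^2+\chi(\rho)\left[2a\,x_\parallel+\frac{\ell-\bar\kappa}{2}x_\parallel^2+\frac{k-\bar\kappa}{2}x_\perp^2\right]+\psi(x).
\tag{16}
$$

Its Hessian is $(1-\chi)\bar\kappa+\chi\,\mathrm{diag}(\ell,k)+O(\delta)$, and the third derivative of $U-\psi$ is $O(\delta)$. Both estimates are uniform in $x$ and $t$. For small $\delta$, the force $\nabla U$ therefore satisfies Eqs. (4) with a positive margin.

The initial potential is

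$$
V_{\rm eq}=\frac K2\left[x_\parallel+\frac{a(0)}K\right]^2+\frac{\kappa_0}2x_\perp^2+Kx_\perp^4+\frac{\min(\kappa_0,0)^2}{16K},
\tag{17}
$$

with $K\ge\max(1,\kappa_0)$. It is admissible and has minimum zero.

The resting path $x\equiv0$ is stationary, with $p=(a,0)$. Its action is $S_0=\int a^2dt+O(1/K)$. We fix $K$ so large that $S_0<A^*+\varepsilon$.

*The resting path is the best symmetric path.* Consider a path with $x_\perp\equiv0$ that ends at the origin, and compare it with the resting path through Eq. (8). The parallel component of the remainder is

$$
\partial_\parallel U-2a-\ell x_\parallel=\frac m2x_\parallel^2\,\chi(\rho/b)+O(\delta x_\parallel^2)\ge-C\delta x_\parallel^2 .
$$

Consequently,

$$
S-S_0\ge\frac12x_\parallel(0)^2+\frac14\int(\dot x_\parallel+\hat k\,x_\parallel)^2dt-C\delta\int x_\parallel^2dt ,
$$

where $\hat k=(\partial_\parallel U-2a)/x_\parallel$ is bounded uniformly in $\delta$. By Grönwall's inequality, the sum of the first two terms is at least $C^{-1}\sup_tx_\parallel^2$. Thus $S\ge S_0$ for small $\delta$, which we now fix.

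*An asymmetric path is better.* Consider the path $(0,sr)$ with $|sr|\le b$. Its momentum is

$$
p=\left(a-\frac m4s^2r^2,\ \frac s2(\dot r+kr)\right).
$$

Its action is therefore

$$
S_1=S_0+\frac{s^2}{2}\left(Q[r,k]-m\int ar^2dt\right)+O(s^4).
\tag{18}
$$

By Eq. (14), we can fix $s$ such that $S_1<S_0$.

### B. Static system

A coordinate that relaxes over a very long distance serves as a clock. Let $\dot Z=1-\bar\kappa Z$ with $Z(0)=0$. Since $\dot Z=e^{-\bar\kappa t}>0$, there is a smooth, compactly supported function $\Theta$ with $\Theta(Z(t))=t$ on $[0,t_f]$. We set

$$
V_{\rm q}(x,z)=U\big(x,\Theta(z/L)\big)+\frac{\bar\kappa}2z^2-Lz ,
\tag{19}
$$

and add $Kz^2/2$ to Eq. (17).

The time-dependent part of $U$ has compact spatial support. Hence every derivative of the first term of Eq. (19) that involves $z$, up to third order, is $O(1/L)$ uniformly in space. For large $L$, the static system is admissible.

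Consider the endpoint $(0,0,LZ(t_f))$. The path $(0,sr,LZ)$ reaches it with action $S_1+O(L^{-2})$.

Now take any path to this endpoint with $x_\perp\equiv0$ and $S\le S_0$. The lag $w=z-LZ$ satisfies

$$
\dot w+\bar\kappa w=2p_z+O(1/L),\qquad \frac K2w(0)^2+\int p_z^2dt\le S_0 .
$$

Thus $w$ is bounded uniformly in $L$, and $\Theta(z/L)=t+O(1/L)$. We drop the non-negative $z$ terms from the action and replace $\Theta(z/L)$ by $t$, which changes $p_\parallel$ by $O(1/L)$. The result of Sec. IV A then gives $S\ge S_0-O(1/L)$.

Since $S_1<S_0$, no optimal fluctuation lies in the plane $x_\perp=0$ when $L$ is large. Both potentials are even in $x_\perp$, so the mirror image of an optimal fluctuation is a second one. The endpoint is therefore a kink, and $\mathscr V^*_{t_f}<S_0<A^*+\varepsilon$ there. For $d>3$, we add decoupled harmonic coordinates. This proves Result 2.

## V. Explicit Form of the Minimum Action

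Results 1 and 2 identify $A^*$ as the infimum of the dynamic action, and also of the rate function, over all kinks of all admissible systems. We now evaluate it.

### A. Quench from a barrier

Let $\kappa_0\le0$, $\kappa_+=\kappa<\infty$, and $\kappa_-\ge-2\kappa$. The last condition allows all convex traps and also moderately non-convex ones. Define the lowest Sturm–Liouville eigenvalue

$$
\Lambda=\min_{r(t_f)=0}\frac{Q[r,\kappa]}{\int e^{\kappa_-t}r^2dt},\qquad \Lambda_+=\max(\Lambda,0).
\tag{20}
$$

*Optimal stiffness.* Given a critical triple, set $g=|\dot r+kr|$ and

$$
\tilde r(t)=\int_t^{t_f}e^{\kappa(s-t)}g(s)\,ds .
$$

Integrating backwards from $r(t_f)=0$ and using $k\le\kappa$, we find $|r|\le\tilde r$. Moreover, $\dot{\tilde r}+\kappa\tilde r=-g$. Since $\kappa_0\le0$,

$$
Q[\tilde r,\kappa]\le Q[r,k]\le M\int a\tilde r^2dt .
\tag{21}
$$

*Optimal momentum.* The function $\alpha=ae^{-\kappa_-t}$ is non-decreasing. The function $\tilde r^2e^{-\kappa_-t}=(\tilde re^{\kappa t})^2e^{-(2\kappa+\kappa_-)t}$ is non-increasing. Let $\bar\alpha$ be the average of $\alpha$ with weight $e^{2\kappa_-t}$. Chebyshev's inequality for oppositely monotone functions and Jensen's inequality give

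$$
\int a\tilde r^2dt\le\bar\alpha\int e^{\kappa_-t}\tilde r^2dt,\qquad \int a^2dt\ge\bar\alpha^2\int e^{2\kappa_-t}dt .
$$

Together with Eq. (21), the first inequality implies $M\bar\alpha\ge\Lambda_+$. Conversely, the triple consisting of $a=\Lambda_+e^{\kappa_-t}/M$, $k=\kappa$, and the minimizer of Eq. (20) is critical.

*Sign of $\Lambda$.* Since $r(0)=-\int e^{\kappa t}(\dot r+\kappa r)\,dt$, the Cauchy–Schwarz inequality gives

$$
Q[r,\kappa]\ge\left(\kappa_0+\frac{\kappa}{e^{2\kappa t_f}-1}\right)r(0)^2 ,
\tag{22}
$$

with equality for $r\propto\sinh\kappa(t_f-t)$. If $r(0)=0$ and $r\not\equiv0$, then $Q>0$. Hence $\Lambda>0$ exactly when the bracket is positive, that is, when $t_f<t_c$.

**Result 3.** *For $\kappa_0\le0$, $\kappa_+=\kappa<\infty$, and $\kappa_-\ge-2\kappa$,*

$$
A^*=\frac{\Lambda_+^2}{M^2}\int e^{2\kappa_-t}dt .
\tag{23}
$$

*It is positive if and only if $t_f$ is smaller than the harmonic critical time (1), where $t_c=\infty$ for $\kappa_0=0$.*

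### B. Convex traps and the three equivalence classes

For $\kappa_-=0$, the optimal $a$ is constant. Write $\Lambda=\wp\kappa^2/2$. The minimizer of Eq. (20) solves

$$
\ddot r=\kappa^2(1-\wp)\,r,\qquad \dot r(0)=(2\kappa_0-\kappa)\,r(0),\qquad r(t_f)=0 .
$$

Thus $r\propto\sinh[\kappa\sqrt{1-\wp}\,(t_f-t)]$, continued analytically to $\wp\ge1$. The condition at $t=0$ is the second of Eqs. (2).

The left-hand side of that equation decreases strictly from $\coth\kappa t_f$ to zero as $\wp$ increases from $0$ to $1+(\pi/2\kappa t_f)^2$. For $t_f<t_c$, there is exactly one root in this interval. Its eigenfunction has no interior zero and is therefore the ground state. Equation (23) then gives the first of Eqs. (2).

*Connection to optimal control.* Introduce a control $\lambda$ through $\dot r=-\kappa(r-\lambda)$. Then

$$
Q[r,\kappa]-\Lambda\int r^2dt=\kappa_0r(0)^2+\frac{\kappa^2}{2}\int\left(\lambda^2-\wp\,r^2\right)dt .
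\tag{24}
$$

The running cost is the avoidance cost of Ref. [8], which is hyperbolic for $\wp<1$, parabolic for $\wp=1$, and elliptic for $\wp>1$. Here the reward $\wp=2Ma/\kappa^2$ is generated by the anharmonicity, and it is proportional to the fluctuating force $2a$.

The parabolic point lies at $t_f=\tau/(1+2\Gamma)$. The extremal problem is hyperbolic between this time and $t_c$, and elliptic at all shorter times. This is consistent with the absence of the elliptic class in harmonic relaxation [8], where $M=0$. Elliptic motion in the Hamiltonian flow of nonlinear relaxation already appears in the rotating regions of Ref. [4].

*Limiting forms.* For $\kappa_0<0$, expansion of Eqs. (2) gives

$$
A^*\sim\frac{4\kappa^6\,t_c\,(t_c-t_f)^2}{M^2\left(\sinh2\kappa t_c-2\kappa t_c\right)^2}\quad(t_f\uparrow t_c),\qquad
A^*\sim\frac{\pi^4}{64M^2t_f^3}\quad(t_f\to0).
\tag{25}
$$

For $\Gamma=1$, the value used in the susceptibility measurement of Ref. [8], we have $t_c\approx0.347\,\tau$. A kink at $t_f=\tau/3$ requires an action of at least $\kappa^3/(12M^2)$. At $t_f=t_c/2$, the threshold is about $86\,\kappa^3/M^2$.

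*Lower dimensions.* Two dimensions suffice to approach Eq. (2) if the stiffness may leave $[0,\kappa]$ by an arbitrarily small amount. Take the static potential

$$
V_{\rm q}=2a\,x_\parallel+\frac\kappa2x_\perp^2+\psi(x),
$$

with $m$ slightly below $M$ and a constant $a$ slightly above $\Lambda/m$. Its stiffness lies in $[-C\delta,\kappa+C\delta]$. With the initial potential (17), the last two steps of Sec. IV A apply with $\ell=0$ and $k=\kappa$, and they give a kink at the origin.

In the nearly harmonic limit $\kappa_\pm\to\kappa\ge0$, even one dimension suffices to approach Eq. (23). The trap is then moving for $\kappa>0$ and static for $\kappa=0$ (Appendix B).

### C. Quench between convex potentials

Now let $\kappa_0>0$, $\kappa_-=0$, and $\kappa_+=\infty$. For a harmonic trap, there is no transition at any time.

*Lower bound.* For a critical triple, set $\tilde r(t)=|r(0)|+\int_0^tg\,ds$, with $g=|\dot r+kr|$ as before. Since $k\ge0$, we have $|r|\le\tilde r$. Therefore

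$$
\kappa_0\tilde r(0)^2+\frac12\int\dot{\tilde r}^{\,2}dt=Q[r,k]\le M\|a\|_2\|\tilde r\|_4^2 .
$$

It follows that $A^*\ge\mu^2/M^2$, where $\mu$ is the minimum of $Q[r,0]/\|r\|_4^2$ over $H^1$, without an end condition. This step is the duality familiar from Keller's eigenvalue problem [14].

A non-negative minimizer exists by the compact embedding of $H^1$ in $L^4$. For some $\omega>0$, it solves

$$
\ddot r=-2\omega^2r^3,\qquad \dot r(0)=2\kappa_0r(0),\qquad \dot r(t_f)=0 .
$$

It is thus concave, increasing, and positive. We normalize $r(t_f)=1$, so that $\dot r^2=\omega^2(1-r^4)$. With $c=r(0)$ and $\theta=\omega t_f$, the boundary conditions become

$$
\theta=\int_c^1\frac{ds}{\sqrt{1-s^4}},\qquad \frac{\theta\sqrt{1-c^4}}{c}=2\kappa_0t_f .
\tag{26}
$$

The left-hand side of the second equation decreases strictly from $\infty$ to $0$ on $0<c<1$, so $c$ is unique. Integration by parts gives $Q[r,0]=\omega^2\int r^4dt$. Hence

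$$
\mu^2=\omega^4\int r^4dt=\frac{\omega^3}{3}\left(\theta+c\sqrt{1-c^4}\right).
$$

*Removing the end condition.* Suppose that $Q[r,k]<M\int ar^2dt$, but $r(t_f)\ne0$. Since $\kappa_+=\infty$, we may set $k=n$ on a final interval of length $\delta$. By the equality case of Eq. (22), $r$ can be brought to zero on this interval at a cost $r(t_f-\delta)^2\,n/(e^{2n\delta}-1)$. For small $\delta$ and then large $n$, we obtain a critical triple with the same $a$.

We apply this to the minimizer above, with $k=0$ and $a=(1+\varepsilon)\omega^2r^2/M$. This $a$ is allowed because it is smooth, positive, and increasing. Since $\int a^2dt=(1+\varepsilon)^2\mu^2/M^2$, the lower bound is exact.

**Result 4.** *For $\kappa_0>0$, $\kappa_-=0$, and $\kappa_+=\infty$,*

$$
A^*=\frac{\theta^3\left(\theta+c\sqrt{1-c^4}\right)}{3M^2t_f^3},
\tag{27}
$$

*with $c$ and $\theta$ given by Eqs. (26).*

At short times, $A^*\sim\kappa_0^2/(M^2t_f)$. At long times, $A^*\sim\varpi^4/(48M^2t_f^3)$, where $\varpi\approx2.622$ is the lemniscate constant. Convexity of both potentials thus allows kinks of arbitrarily small action at late times.

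A positive minimum stiffness prevents this, as we prove in Appendix C.

**Result 5.** *If $\kappa_-=\kappa>0$ and $\kappa_0\ge\kappa$, then for all $t_f$ and $\kappa_+$,*

$$
A^*\ge\frac43\frac{\kappa^3}{M^2}.
\tag{28}
$$

*For $\kappa_+=\infty$, the constant $4/3$ cannot be replaced by any number larger than $j^4/128\approx1.684$, where $j$ is the first positive zero of the Bessel function $J_1$.*

## VI. Consequences for Experiments

At the harmonic transition from a symmetric double well, the critical fluctuation rests at the origin and has $A=0$. Its rarity lies entirely in its initial position, which is the part that the reweighting of Ref. [8] removes. The dynamic action cannot be removed in this way.

*Probability of following a fluctuation.* Let $x$ be a stationary path. Let $X$ solve Eq. (3), from any initial position that is independent of the subsequent noise. The variable

$$
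G=\int p\cdot[dX+f(X)\,dt]
$$

is Gaussian, with mean zero and variance $2k_BT\,A[x]$. With $\eta=X-x$, the integration by parts of Sec. III A gives

$$
G=2A[x]+\big[p\cdot\eta\big]_0^{t_f}+\int p\cdot R\,dt .
$$

If $|\eta|\le\sigma$ at all times, then $G\ge2A[x]-\Delta_\sigma$, where

$$
\Delta_\sigma=\sigma\big(|p(0)|+|p(t_f)|\big)+\frac{M\sigma^2}{2}\int|p|\,dt .
$$

We apply Markov's inequality with $\langle e^{G/k_BT}\rangle=e^{A[x]/k_BT}$. A union bound and Eq. (13) then give the following statement.

**Result 6.** *Let $x$ be an optimal fluctuation that ends at a kink of an admissible system. At any temperature, the probability that at least one of $N$ such trajectories $X$ stays within a distance $\sigma$ of $x$ is at most*

$$
N\exp\left[-\frac{A^*-\Delta_\sigma}{k_BT}\right].
\tag{29}
$$

The trajectories need not be independent of each other, so the bound covers the overlapping snippets used in Ref. [8]. When $A^*>0$, recording a competing fluctuation at a resolution with $\Delta_\sigma<A^*$ takes exponentially many samples. The bound does not restrict methods that infer the rate function from a fitted model.

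*Role of control.* Adding the force $2p(t)$ to Eq. (3) makes $x$ a noise-free solution, which the particle follows at weak noise when started from $x(0)$. Reference [8] proposes controlled trajectories as a way to access FTDPTs. For kinks that the harmonic theory excludes, such guidance is exponentially more efficient than reweighting at producing the competing paths.

## VII. Discussion and Outlook

*Status of the harmonic critical time.* Under the assumptions of Result 3, Eq. (1) keeps an exact meaning for nonlinear forces in any dimension. Evaluated at the largest stiffness, it is the time from which the action threshold vanishes. It is not a lower bound on the time of a transition. For every $t_f>0$ and every $M>0$, Result 2 provides an admissible quench that has a kink at $t_f$.

*Nature of the extremal potentials.* The potentials of Sec. IV depend on $t_f$ and $\varepsilon$. Their ripple is small and their clock coordinate travels far. We do not bound the size of the resulting kink from below, and resolving it may require very weak noise. The minimum action for a kink of prescribed size is a natural next question.

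*Open constants.* For static potentials in $d=1$ and $d=2$, Result 1 holds, but we have shown optimality only in the limits described in Sec. V B. At fixed $\kappa_\pm$, the best bound in these dimensions may be larger. For uniformly convex potentials, Eq. (11) is exact for $d\ge3$, but we have only located the best constant in Eq. (28) between $4/3$ and $1.69$.

*Other dynamics.* The proof of Eq. (9) uses additive, isotropic noise. Multiplicative noise, inertia, and jump processes such as the Curie–Weiss dynamics of Ref. [2] would require a different comparison.

## VIII. Conclusion

We have determined the smallest action at which an overdamped system with prescribed bounds on stiffness, anharmonicity, and initial curvature can have a kink in its rate function. The threshold is the value of a scalar control problem. It is a lower bound in every dimension and is optimal for static potentials in three or more dimensions. For quenches from a barrier into convex traps of bounded stiffness, it is given by Eq. (2) and involves all three control classes of Ref. [8]. It marks the range of fluctuations over which the harmonic criterion excludes a transition, and it bounds the exponential cost of recording the transitions that this criterion misses.

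## Appendix A: Kinks and uniqueness

A bound on $S$ bounds $x(0)$ and $\|p\|_2$. Since

$$
\frac{d}{dt}|x|\le-\kappa_-|x|+|f(0,t)|+2|p| ,
$$

it also bounds the path uniformly, and hence in $H^1$. Minimizers exist by weak lower semicontinuity, and they satisfy Eqs. (7). For endpoints in a bounded set, the minimizers and their momenta are bounded in $C^1$.

Let $x$ be optimal for $x_f$. Equation (8) with $\eta=ht/t_f$ gives, for $|h|\le1$,

$$
\mathscr V^*_{t_f}(x_f+h)\le\mathscr V^*_{t_f}(x_f)+p(t_f)\cdot h+C|h|^2 ,
\tag{A1}
$$

where $C$ is locally uniform in $x_f$. In particular, $\mathscr V^*_{t_f}$ is continuous. If it is differentiable at $x_f$, then $p(t_f)=\nabla\mathscr V^*_{t_f}(x_f)$. This determines $x$ through Eqs. (7).

Conversely, suppose that $x$ is unique. By compactness, the optimal fluctuations for $x_f+h$ and their momenta converge to $x$ and $p$ as $h\to0$. Equation (A1) with the two endpoints exchanged then supplies a matching lower bound, up to $o(|h|)$. Thus $\mathscr V^*_{t_f}$ is differentiable at $x_f$.

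## Appendix B: Nearly harmonic traps in one dimension

Let $\kappa\ge0$, $\kappa_0\le0$, and $t_f<t_c$. Expressions at $\kappa=0$ are understood as limits. Let $\Lambda>0$ be the eigenvalue (20) with $\kappa_-=\kappa$. Choose $0<m<M$ and $a(t)=a_0e^{\kappa t}$ with $ma_0>\Lambda$. For any fixed $K>0$, set

$$
\begin{aligned}
V_{\rm q}(x,t)&=\frac\kappa2x^2+2a(t)\,x-\frac m6x^3\chi(|x|/b),\\
V_{\rm eq}(x)&=a_0x+\frac{\kappa_0}2x^2+Kx^4+\text{const}.
\end{aligned}
$$

The stiffness is $\kappa+O(\delta)$, and the third derivative is at most $M$ in magnitude for small $\delta$.

The path $x\equiv0$ is stationary. By Eq. (8), replacing it by $sr$ changes the action by

$$
\frac{s^2}2\left(Q[r,\kappa]-m\int ar^2dt\right)+O(s^3).
$$

For the minimizer of Eq. (20) and small $s$, this is negative. The resting path is therefore not optimal.

Without the ripple, Eqs. (7) give

$$
x_f=e^{-\kappa t_f}x(0)+\frac{2\sinh\kappa t_f}{\kappa}\left[V_{\rm eq}'(x(0))-a_0\right].
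$$

For $t_f<t_c$, the right-hand side is strictly increasing in $x(0)$ and vanishes at $x(0)=0$. As $\delta\to0$, the first two derivatives of the ripple vanish uniformly. By compactness, all optimal fluctuations and their momenta converge to the unique ripple-free solutions, locally uniformly in $x_f$.

Given $\beta>0$, the optimal initial position is thus negative at $x_f=-\beta$ and positive at $x_f=\beta$ for small $\delta$. If $[-\beta,\beta]$ contained no kink, the optimal initial position would be continuous there and would vanish somewhere. By Eqs. (7), the resting path would then be optimal, which is a contradiction.

Hence there is a kink in $[-\beta,\beta]$. The dynamic actions of its optimal fluctuations tend to $\int a^2dt$ as $\delta\to0$ and then $\beta\to0$. Finally, we let $m\to M$ and $a_0\to\Lambda/M$. Since $\Lambda$ depends continuously on the coefficients in Eq. (20), this gives the limit of Eq. (23) for $\kappa_\pm=\kappa\pm C\delta\to\kappa$.

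## Appendix C: Uniformly convex potentials

*Lower bound.* Given a critical triple, let $\tilde r$ solve $\dot{\tilde r}+\kappa\tilde r=|\dot r+kr|$ with $\tilde r(0)=|r(0)|$. Since $k\ge\kappa$, we have $|r|\le\tilde r$. Extend $\tilde r$ continuously to $\mathbb R$, proportionally to $e^{\kappa t}$ for $t<0$ and to $e^{-\kappa t}$ for $t>t_f$. The two tails contribute $\kappa r(0)^2$ and zero to $\frac12\int_{\mathbb R}(\dot{\tilde r}+\kappa\tilde r)^2dt$. Using $\kappa_0\ge\kappa$, we obtain

$$
Q[r,k]\ge\frac12\int_{\mathbb R}(\dot{\tilde r}+\kappa\tilde r)^2dt=\frac12\left(\|\dot{\tilde r}\|_2^2+\kappa^2\|\tilde r\|_2^2\right).
$$

Sz.-Nagy's inequality [15] states that $\|u\|_4^4\le3^{-1/2}\|\dot u\|_2\|u\|_2^3$ for all $u\in H^1(\mathbb R)$. We split $\kappa^2\|\tilde r\|_2^2$ into three equal terms and apply the arithmetic–geometric mean inequality to the four terms. The two inequalities give

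$$
Q[r,k]\ge\frac{2\kappa^{3/2}}{\sqrt3}\,\|\tilde r\|_4^2 .
$$

Criticality implies $Q[r,k]\le M\|a\|_2\|\tilde r\|_4^2$. Equation (28) follows.

*Upper bound.* Let $\kappa_+=\infty$, and set

$$
w=j\,e^{\kappa(t-t_f)/2},\qquad r=J_2(w),\qquad k=\kappa,\qquad a=\frac{\kappa^2w^2}{8M}.
$$

Then $\dot a=\kappa a$, and Bessel's equation gives $\ddot r=(\kappa^2-2Ma)r$. Moreover, $\dot r+\kappa r=\kappa wJ_1(w)/2$ vanishes at $t_f$. Integration by parts yields

$$
Q[r,\kappa]-M\int ar^2dt=\kappa_0r(0)^2-\frac12r(0)\left[\dot r(0)+\kappa r(0)\right].
$$

The right-hand side tends to zero as $t_f\to\infty$, while $\int ar^2dt$ has a positive limit. For any $\varepsilon>0$ and large $t_f$, the criticality inequality is therefore strict with $(1+\varepsilon)a$ in place of $a$. We impose the end condition as in Sec. V C. Since $\int a^2dt\le j^4\kappa^3/(128M^2)$, we conclude that

$$
\limsup_{t_f\to\infty}A^*\le\frac{j^4}{128}\frac{\kappa^3}{M^2}.
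$$

This completes the proof of Result 5.

## References

[1] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984).

[2] J. Meibohm and M. Esposito, Finite-time dynamical phase transition in nonequilibrium relaxation, Phys. Rev. Lett. **128**, 110603 (2022).

[3] F. den Hollander, F. Redig, and W. van Zuijlen, Gibbs-non-Gibbs dynamical transitions for mean-field interacting Brownian motions, arXiv:1312.3438.

[4] R. C. Kraaij, F. Redig, and W. B. van Zuijlen, A Hamilton-Jacobi point of view on mean-field Gibbs-non-Gibbs transitions, arXiv:1711.03489.

[5] K. Blom and A. Godec, Global speed limit for finite-time dynamical phase transition in nonequilibrium relaxation, arXiv preprint (2022).

[6] M. I. Dykman, M. M. Millonas, and V. N. Smelyanskiy, Observable and hidden singular features of large fluctuations in nonequilibrium systems, Phys. Lett. A **195**, 53 (1994).

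[7] R. S. Maier and D. L. Stein, Effect of focusing and caustics on exit phenomena in systems lacking detailed balance, Phys. Rev. Lett. **71**, 1783 (1993).

[8] J. Meibohm, S. Monter, C. Bechinger, and S. A. M. Loos, Equivalence classes of finite-time transitions in optimal control and non-equilibrium relaxation, arXiv:2609.03862.

[9] J. Meibohm, S. Monter, S. A. M. Loos, and C. Bechinger, Finite-time transitions in optimal control and non-equilibrium relaxation, arXiv:2604.25798.

[10] B. T. Polyak, Convexity of the reachable set of nonlinear systems under $L_2$ bounded controls, Dyn. Contin. Discrete Impuls. Syst. Ser. A **11**, 255 (2004).

[11] A. Ahmad Ali, K. Deckelnick, and M. Hinze, Global minima for semilinear optimal control problems, arXiv:1503.07086.

[12] G. Reißig, Convexity of reachable sets of nonlinear ordinary differential equations, arXiv:1211.6080.

[13] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control* (Birkhäuser, Boston, 2004).

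[14] J. B. Keller, Lower bounds and isoperimetric inequalities for eigenvalues of the Schrödinger equation, J. Math. Phys. **2**, 262 (1961).

[15] B. Sz.-Nagy, Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung, Acta Sci. Math. (Szeged) **10**, 64 (1941).
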